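# An Elementary Proof of the Mis-Selection Bounds for Liebscher's Selection Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liebscher's method selects the least complex submodel of a linear regression model that is not rejected by a test. His main theorem gives rates for three kinds of mis-selection. We give a short proof that rests on Taylor's formula and Markov's inequality and needs no Berry-Esseen theorem. The first two rates are obtained as published, under fewer hypotheses. The third is false as published, as we show by a counterexample. We prove it with the unavoidable correction term, which is absorbed for fixed test levels or under a slightly stronger moment condition.

**Keywords:** Linear Regression; Model Selection; Lindeberg Method; Heavy Tails

## 1. Introduction

This paper concerns the selection rule of Liebscher [1] for linear regression with a fixed design. Every submodel receives a complexity number and is tested against the full model, and the simplest accepted submodel is chosen. The rule can fail in three ways: the true submodel is rejected (m1), it loses to a competitor of equal complexity (m2), or a simpler submodel is accepted (m3). Theorem 3.1 of [1] states a rate for each of these events when the errors have only finitely many moments.

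Rates of this kind were obtained earlier by Shao [2] for an information criterion. The only previous proof of Liebscher's theorem known to us is the one in [1]. It draws on five lemmas, the Fuk-Nagaev inequality [3] and Bhattacharya's multivariate Berry-Esseen theorem [4]. It also has a gap: the last step of its display (6) drops the factor $\sum_i\mathbb E|\varepsilon_i|^p$, which is of order $n$. Both parts of the theorem depend on that display.

Our tools are classical. Lemma 5.1 is a crude form of the Fuk-Nagaev inequality, proved in a few lines by the truncation idea of [3]. Lemma 5.2 uses Lindeberg's replacement method [5]. Localising the Taylor remainder and feeding one estimate into the next is a known device; see Paulauskas and Račkauskas [6] and Kuchibhotla, Mukherjee and Banerjee [7]. Su and Zhao [8] also replace the numerator and denominator of a self-normalised sum together. The counterexample is an instance of the familiar principle that a heavy-tailed sum becomes large through a single term.

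The main features of the present proof are these:

1) For (m1), one Lindeberg estimate, used twice, replaces the Berry-Esseen theorem and also handles the upper tail of the variance estimator.

2) The cases (m2) and (m3) reduce to one deterministic inequality. No expansion of the test statistic is needed.

3) Two hypotheses of [1] are dropped: the convergence rate for the design and the polynomial lower bound on the test levels.

The published bound for (m3) cannot be proved in its stated generality, because it can fail by a power of $\ln n$. We prove the rest of the theorem at full strength, together with a sharp replacement for this bound.

Section 2 describes the models, and Section 3 the rule and the theorem. Section 4 contains the counterexample. The proofs are in Section 5.

## 2. Models

Let $Y=X\beta_0+\varepsilon$ with a fixed design matrix $X=(x_{i\mu})\in\mathbb R^{n\times k}$ and $\beta_0\in\mathbb R^k$. The errors $\varepsilon_i$ are independent, with
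$$\mathbb E\varepsilon_i=0,\qquad \operatorname{Var}\varepsilon_i=\sigma^2>0,\qquad \sup_i\mathbb E|\varepsilon_i|^p<\infty\quad\text{for some }p>2.$$
Put $B_{nq}=\max_\mu\sum_{i=1}^n|x_{i\mu}|^q$.

**Assumption $\mathcal A$.** The matrices $G_n=n^{-1}X^TX$ are invertible and converge to an invertible matrix $\Gamma$, and $B_{np}=o(n^{p/2})$. □

There are finitely many submodels. Submodel $j$ is a linear subspace $\Theta_j\subseteq\mathbb R^k$ of dimension $l(j)$, and one of the submodels is $\mathbb R^k$ itself. Let $H$ and $H_j$ be the orthogonal projections onto $X\mathbb R^k$ and $X\Theta_j$. Define
$$R_n=\|(I-H)Y\|^2,\qquad M_n(j)=\|(H-H_j)Y\|^2,\qquad S_j=\|(I-H_j)Y\|^2=M_n(j)+R_n.$$
The test statistic, denoted $\bar M_n(j)$ in [1], is
$$T_j=\frac{(n-l(j))\,M_n(j)}{M_n(j)+R_n},\qquad\text{with }0/0=0. \tag{1}$$

## 3. The Selection Rule

Each submodel has a complexity $d(j)\in\{0,\dots,d_{\max}\}$. As in [1], all the sets
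$$\Theta_j^\circ=\Theta_j\setminus\bigcup_{i\ne j:\ d(i)\le d(j)}\Theta_i$$
are assumed nonempty. In particular, no other submodel has the same complexity as the full model.

Let $F_r$ be the $\chi^2_r$ distribution function. Given levels $\alpha_n(d)\in(0,\bar\alpha)$ with $\bar\alpha<1$, put $\psi_n(d,l)=F_{k-l}^{-1}(1-\alpha_n(d))$ for $l<k$, and $\psi_n(d,k)=1$. Submodel $j$ is *admissible* if $T_j\le\psi_n(d(j),l(j))$. Among the admissible submodels of least complexity, the rule selects one that minimises $F_{k-l(j)}(T_j)$.

Let $\beta_0\in\Theta_\nu^\circ$, $\bar d=d(\nu)$ and $\bar l=l(\nu)$. The mis-selection events are:

(m1) $\nu$ is not admissible;

(m2) $\nu$ is admissible, and $F_{k-l(j)}(T_j)<F_{k-\bar l}(T_\nu)$ for some $j\neq\nu$ with $d(j)=\bar d$;

(m3) $\nu$ is admissible, and so is some $j$ with $d(j)<\bar d$.

In [1], (m2) carries one further condition. Omitting it only enlarges the event. Set
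$$\lambda_n=1+\max_d\ln\frac1{\alpha_n(d)}.$$
The hypothesis of [1] that $n^{-1}\ln\alpha_n(d)\to0$ for all $d$ means that $\lambda_n=o(n)$.

**Theorem 3.1.** Suppose that Assumption $\mathcal A$ holds, $\beta_0\in\Theta_\nu^\circ$ and $\lambda_n=o(n)$.

1) If $p\ge3$ and $\bar l<k$, then
$$\mathbb P\{(m1)\}=\alpha_n(\bar d)(1+o(1))+O(n^{-3/2}B_{n3}).$$

2) We have $\mathbb P\{(m2)\}=O(B_{np}n^{-p})$. Moreover, for some $c>0$,
$$\mathbb P\{(m3)\}\le O(B_{np}n^{-p})+\sum_{i=1}^n\mathbb P\Big\{|\varepsilon_i|>\frac{cn}{\sqrt{\lambda_n}}\Big\}=O\big((B_{np}+n\lambda_n^{p/2})\,n^{-p}\big). \tag{2}$$

In [1], part 1) has the additional hypothesis $G_n=\Gamma+o(n^{-1/2})$. Part 2) has the additional hypothesis $\alpha_n(d)\ge\bar Cn^{-a}$, that is, $\lambda_n=O(\ln n)$, and it claims the rate $O(B_{np}n^{-p})$ for (m3) as well. By Markov's inequality and the bound $B_{np}\ge cn$ in (3) below, (2) gives this rate in each of the following cases:

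- $n\lambda_n^{p/2}=O(B_{np})$, as happens for fixed levels;
- $\lambda_n=O(\ln n)$ and $\sup_i\mathbb E\big[|\varepsilon_i|^p\ln^{p/2}(1+|\varepsilon_i|)\big]<\infty$. A bounded moment of any order above $p$ suffices here.

We have made explicit two conditions that [1] uses tacitly. The first is $\bar l<k$ in part 1), which is needed because the full model is never rejected. The second is that the moment bound is uniform in $i$. To see that it is needed, let $\varepsilon_i=\pm2^i$ with probability $4^{-i}/2$ each, and $\varepsilon_i=0$ otherwise. Then all errors vanish with probability at least $2/3$, so part 1) fails for $\alpha_n=1/2$.

## 4. A Counterexample

One outlier can inflate the denominator of (1) so much that every submodel is accepted. For this reason the sum in (2) is also a lower bound, up to the constants.

**Proposition 4.1.** In the setting of Theorem 3.1, let the $x_{i\mu}$ be uniformly bounded, let $\alpha_n(d)=n^{-a}$ with $a>0$ for all $d$ and large $n$, and suppose that $d(j)<\bar d$ for some $j$. Then there is a constant $K$ such that, for large $n$,
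$$\mathbb P\{(m3)\}\ge\frac12\sum_{i=1}^n\mathbb P\Big\{|\varepsilon_i|>\frac{Kn}{\sqrt{\ln n}}\Big\}.$$

**Example 1.** Take $k=2$, $x_{i1}=1$, $x_{i2}=(-1)^i$, $\beta_0=(1,0)^T$ and $\alpha_n(d)=1/n$. The submodels are the four coordinate subspaces, with $d(j)=l(j)$. Fix $p>2$ and $1<b<p/2$. Let the errors be i.i.d. with density proportional to $|x|^{-p-1}(\ln|x|)^{-b}$ on $|x|\ge2$.

Since $b>1$, the $p$-th moment is finite. All hypotheses of [1, Theorem 3.1, part 2)] hold, and $B_{np}=n$. However, $\mathbb P\{|\varepsilon_i|>x\}$ is of exact order $x^{-p}(\ln x)^{-b}$, so Proposition 4.1 gives
$$\frac{\mathbb P\{(m3)\}}{B_{np}n^{-p}}\ge c\,(\ln n)^{p/2-b}\longrightarrow\infty.\qquad\square$$

## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change between occurrences. Dividing $Y$ by $\sigma$, we may assume $\sigma=1$. Assumption $\mathcal A$ gives, for $\beta\in\mathbb R^k$ and $y\in\mathbb R^n$,
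$$cn\|\beta\|^2\le\|X\beta\|^2\le Cn\|\beta\|^2,\qquad \|Hy\|^2\le\frac Cn\|X^Ty\|^2,\qquad B_{nq}\ge cn\quad(q\ge2). \tag{3}$$
The last bound follows from the first by Jensen's inequality. For $1\le r\le k$ and $x\ge0$ we also have
$$ce^{-x}\le1-F_r(x)\le Ce^{-x/4}. \tag{4}$$
The upper bound is Markov's inequality for $\exp(\chi_r^2/4)$. For the lower bound, use $F_r\le F_1$ and integrate the normal density over $[\sqrt x,\sqrt x+1]$.

**Lemma 5.1.** For each $n$, let $V_1,\dots,V_n$ be independent and centred, and let $y_n>0$. Suppose that $y_n^{-q}\sum_i\mathbb E|V_i|^q=O(n^{-\delta})$ for some $q\in[1,2]$ and $\delta>0$. Then
$$\mathbb P\Big\{\sum_iV_i\ge y_n\Big\}\le\sum_i\mathbb P\{V_i>\delta y_n/p\}+O(n^{-p}).$$

**Proof.** Rescale so that $y_n=p/\delta$, and put $\theta=\delta\ln n$. For all real $v$,
$$e^{\theta v}\mathbf 1\{v\le1\}\le1+\theta v+e^\theta|v|^q.$$
For $|v|\le1$ this follows from the exponential series. For $|v|>1$ the left side is at most 1 and the right side at least 1. By independence,
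$$\mathbb E\big[e^{\theta\sum_iV_i}\mathbf 1\{\max_iV_i\le1\}\big]\le\exp\Big(n^\delta\sum_i\mathbb E|V_i|^q\Big)\le C.$$
Hence $\mathbb P\{\sum_iV_i\ge p/\delta,\ \max_iV_i\le1\}\le Ce^{-\theta p/\delta}=Cn^{-p}$. □

The second lemma concerns part 1), so let $p\ge3$ and $r=k-\bar l\ge1$. Put $L=n^{-3/2}B_{n3}$. By (3), $L\ge cn^{-1/2}$. Also $L\to0$, because $B_{n3}\le B_{n2}B_{np}^{1/p}=o(n^{3/2})$.

Write $H-H_\nu=AA^T$, where $A\in\mathbb R^{n\times r}$ has orthonormal columns and rows $a_i^T$. If $e_i$ is the $i$-th unit vector, then $\|a_i\|\le\|He_i\|$. Thus (3) gives $\sum_i\|a_i\|^3\le CL$. Define
$$\xi=\sum_ia_i\varepsilon_i,\qquad u_i=\frac{\varepsilon_i^2-1}n,\qquad U=\sum_iu_i,\qquad Q(t)=\mathbb P\{\|Z\|>t\}\quad(t\in\mathbb R),$$
where $Z\sim\mathcal N(0,I_r)$.

**Lemma 5.2.** For $t\ge0$ and $L^{1/3}\le h\le1$,
$$\mathbb P\{\|\xi\|>t+h\}\le Q(t)+\Delta(t),\qquad \mathbb P\{\|\xi\|>t,\ U\le h\}\ge Q(t+h)-\Delta(t).$$
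Here $\Delta(t)=CL\,(1+h^{-3}Q(t-2))$, and $C$ does not depend on $t$ or $h$.

**Proof.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Let $f$ be either of the following functions on $\mathbb R^r\times\mathbb R$:
$$f_1(z,v)=\phi\Big(\frac{\|z\|-t}h\Big),\qquad f_2(z,v)=f_1(z,v)\big(1-\phi(v/h)\big).$$
It vanishes for $\|z\|\le t+h/2$, and its derivatives of order at most three are bounded by $Ch^{-3}$. Consider the remainder
$$\rho=f(z+x,v+u)-\big[f+x^T\nabla_zf+\tfrac12x^T(\nabla_z^2f)x+u\,\partial_vf\big](z,v).$$
Expanding first in $u$ at $(z+x,v)$ and then in $x$, we get
$$|\rho|\le Ch^{-3}\big(\min(|u|,u^2)+|u|\,\|x\|+\|x\|^3\big)\le Ch^{-3}\big(\|x\|^3+|u|^{3/2}\big).$$
If $\|z\|\le t-1$, the square bracket vanishes, so $|\rho|\le\mathbf 1\{\|x\|>1\}\le\|x\|^3$. In all cases, therefore,
$$|\rho|\le C\big(\|x\|^3+|u|^{3/2}\big)\big(1+h^{-3}\mathbf 1\{\|z\|>t-1\}\big). \tag{5}$$

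Let $g_1,\dots,g_n$ be independent standard normal variables, independent of $\varepsilon$. For $0\le m\le n$ put
$$W_m=(\xi_m,U_m)=\sum_{i\le m}(a_i\varepsilon_i,u_i)+\sum_{i>m}(a_ig_i,0),\qquad \pi(t)=\max_m\mathbb P\{\|\xi_m\|>t\}.$$
Then $W_n=(\xi,U)$, and $W_0$ is distributed as $(Z,0)$.

Expand $f(W_i)$ and $f(W_{i-1})$ about the sum $(z,v)$ of their $n-1$ common terms. The increments $(a_i\varepsilon_i,u_i)$ and $(a_ig_i,0)$ are centred and independent of $(z,v)$, and their first components have the same covariance. So the two square brackets have the same expectation. Next, $\xi_{i-1}=z+a_ig_i$, where $g_i$ is symmetric and $\max_\pm\|z\pm a_ig_i\|\ge\|z\|$. Hence $\mathbb P\{\|z\|>t-1\}\le2\pi(t-1)$. Finally,
$$\sum_i\mathbb E\big(\|a_i\varepsilon_i\|^3+\|a_ig_i\|^3+|u_i|^{3/2}\big)\le C(L+n^{-1/2})\le CL.$$
Taking expectations in (5) and summing over $i\le m$ gives
$$|\mathbb Ef(W_m)-\mathbb Ef(Z,0)|\le CL\big(1+h^{-3}\pi(t-1)\big)\qquad(0\le m\le n). \tag{6}$$

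Apply (6) to $f_1$ with $(t-2,1)$ in place of $(t,h)$, and bound $\pi$ by 1 on the right. This yields $\pi(t-1)\le Q(t-2)+CL$, which is trivially true for $t<2$ as well. Since $h^{-3}L\le1$, the right side of (6) is thus at most $\Delta(t)$. Now take $m=n$ and use
$$f_1\ge\mathbf 1\{\|z\|>t+h\},\qquad f_2\le\mathbf 1\{\|z\|>t,\ v\le h\},\qquad Q(t+h)\le\mathbb Ef(Z,0)\le Q(t).\qquad\square$$

**Proof of Theorem 3.1.** 1) Put $\alpha=\alpha_n(\bar d)$, $t=\psi_n(\bar d,\bar l)^{1/2}$ and $s=(S_\nu/(n-\bar l))^{1/2}$. Since $\beta_0\in\Theta_\nu$, we have $M_n(\nu)=\|\xi\|^2$. Thus (m1) is the event $\{\|\xi\|>ts\}$, and $Q(t)=\alpha$.

We may assume $\alpha\ge L$. Indeed, $\mathbb P\{(m1)\}$ increases with the level, so the result for the level $\max(\alpha,L)$ shows that $\mathbb P\{(m1)\}-\alpha=O(L)$ for those $n$ with $\alpha<L$. By (4) and $\alpha<\bar\alpha$, we then have $c\le t\le C\sqrt{\ln(1/L)}$. Choose $h=L^{1/4}$. Then $nh\ge cn^{7/8}$, and $he^{Ct}\to0$ for every $C$.

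The identity $S_\nu=n(1+U)-\|H_\nu\varepsilon\|^2$ gives
$$1+U-n^{-1}\|H_\nu\varepsilon\|^2\le s^2\le(1+h)(1+U).$$
So $U\le h$ implies $s\le1+h$. Moreover,
$$\mathbb P\{s<1-h\}\le\mathbb P\Big\{\|H_\nu\varepsilon\|^2\ge\frac{nh}2\Big\}+\mathbb P\Big\{\sum_i(1-\varepsilon_i^2)\ge\frac{nh}2\Big\}\le\frac{2k}{nh}+O(n^{-p})=O(L).$$
Here we used $\mathbb E\|H_\nu\varepsilon\|^2\le k$, and Lemma 5.1 with $V_i=1-\varepsilon_i^2\le1$, $q=3/2$ and $\delta=5/16$. With $t_+=(1+h)t$ and $t_-=(1-h)t-h\ge0$, Lemma 5.2 now gives
$$Q(t_++h)-\Delta(t_+)\le\mathbb P\{(m1)\}\le Q(t_-)+\Delta(t_-)+O(L). \tag{7}$$

For $x>0$, the density $-Q'(x)$ is proportional to $x^{r-1}e^{-x^2/2}$. On $[x,x+1/(1+x)]$ it is at least $e^{-3/2}$ times its value at $x$. Hence $|(\ln Q)'(x)|\le e^{3/2}(1+x)$, while $Q=1$ on $(-\infty,0]$. Consequently, both $Q(t_++h)$ and $Q(t_-)$ are $\alpha\,e^{O(ht^2)}=\alpha(1+o(1))$, and
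$$\Delta(t_\pm)=CL+Ch\,Q(t_\pm-2)\le CL+Che^{Ct}\alpha=O(L)+o(\alpha).$$
Inserting these estimates in (7) proves part 1).

2) On either (m2) or (m3), the competitor $j$ is admissible. For (m2), this holds because $F_{k-l(j)}(T_j)<F_{k-\bar l}(T_\nu)\le1-\alpha_n(\bar d)$. From (4) we obtain
$$T_j\le C\lambda_n\ \text{ on both events},\qquad T_j\le4T_\nu+C\ \text{ on (m2)}. \tag{8}$$
The second bound comes from $ce^{-T_\nu}\le1-F_{k-\bar l}(T_\nu)<1-F_{k-l(j)}(T_j)\le Ce^{-T_j/4}$.

For every submodel, (1) gives $(n-l(j)-T_j)M_n(j)=T_jR_n$. Applying this to the competitor, for which $T_j=o(n)$, and to $\nu$, we get
$$nM_n(j)\le2T_jR_n,\qquad T_\nu R_n\le nM_n(\nu)\le n\|H\varepsilon\|^2. \tag{9}$$
Since $\beta_0\in\Theta_\nu^\circ$, we have $\beta_0\notin\Theta_j$. By (3) and the triangle inequality,
$$c\sqrt n\le\min_{\beta\in\Theta_j}\|X(\beta_0-\beta)\|=\|(H-H_j)X\beta_0\|\le M_n(j)^{1/2}+\|H\varepsilon\|.$$
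Square this, multiply by $n$, and use (9), (8), (3) and $R_n\le\|\varepsilon\|^2$. The result is
$$cn^2\le\|X^T\varepsilon\|^2+\kappa\|\varepsilon\|^2,\qquad\text{where }\kappa=1\text{ for (m2) and }\kappa=\lambda_n\text{ for (m3)}. \tag{10}$$

Because $\kappa=o(n)$, inequality (10) implies that
$$\Big|\sum_ix_{i\mu}\varepsilon_i\Big|\ge cn\ \text{ for some }\mu\le k,\qquad\text{or}\qquad\sum_i(\varepsilon_i^2-1)\ge cn^2/\kappa.$$
Apply Lemma 5.1 to $V_i=\pm x_{i\mu}\varepsilon_i$ with $q=2$ and $\delta=1$. Apply it also to $V_i=\varepsilon_i^2-1$ with $q=\min(2,p/2)$ and $\delta=q-1$, which is allowed because $cn^2/\kappa\ge n$. The probability of (10) is therefore at most
$$\sum_{\mu,i}\mathbb P\{|x_{i\mu}\varepsilon_i|>cn\}+\sum_i\mathbb P\{|\varepsilon_i|>cn/\sqrt\kappa\}+O(n^{-p}).$$
By Markov's inequality, the first sum is $O(B_{np}n^{-p})$ and the second is $O(n^{1-p}\kappa^{p/2})$. Since $B_{np}\ge cn$, both assertions of part 2) follow. □

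**Proof of Proposition 4.1.** The events
$$E_i=\Big\{|\varepsilon_i|>\frac{Kn}{\sqrt{\ln n}},\ \ \sum_{m\ne i}\varepsilon_m^2\le2n\Big\},\qquad i=1,\dots,n,$$
are disjoint for large $n$. Independence and Markov's inequality give $\mathbb P(E_i)\ge\frac12\mathbb P\{|\varepsilon_i|>Kn/\sqrt{\ln n}\}$.

On $E_i$ we have $\|Y-\varepsilon_ie_i\|\le C\sqrt n$. Since the design is bounded, (3) gives $\|He_i\|^2\le C/n$. Hence
$$\|HY\|^2\le C(\varepsilon_i^2/n+n),\qquad R_n=\|Y\|^2-\|HY\|^2\ge\varepsilon_i^2/2.$$
For every submodel $j$, it follows that
$$T_j\le n\|HY\|^2/R_n\le C(1+K^{-2}\ln n),$$
with $C$ independent of $K$. By (4), $\psi_n(d,l)\ge a\ln n-C$ for $l<k$, and the full model is always admissible. So for $K$ large enough, every submodel is admissible on $E_i$, and (m3) occurs. Summing over $i$ completes the proof. □

## REFERENCES

[1] E. Liebscher, "A Universal Selection Method in Linear Regression Models," *Open Journal of Statistics*, Vol. 2, 2012, pp. 153-162. doi:10.4236/ojs.2012.22017

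[2] J. Shao, "Convergence Rates of the Generalized Information Criterion," *Journal of Nonparametric Statistics*, Vol. 9, No. 3, 1998, pp. 217-225.

[3] D. Kh. Fuk and S. V. Nagaev, "Probability Inequalities for Sums of Independent Random Variables," *Theory of Probability and Its Applications*, Vol. 16, 1971, pp. 643-660.

[4] R. N. Bhattacharya, "On Errors of Normal Approximation," *Annals of Probability*, Vol. 3, No. 5, 1975, pp. 815-828.

[5] J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Mathematische Zeitschrift*, Vol. 15, 1922, pp. 211-225.

[6] V. Paulauskas and A. Račkauskas, "Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces," Kluwer, Dordrecht, 1989.

[7] A. K. Kuchibhotla, S. Mukherjee and D. Banerjee, "High-Dimensional CLT: Improvements, Non-Uniform Extensions and Large Deviations," arXiv:1806.06153, 2018.

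[8] Z.-Y. Su and Y.-K. Zhao, "Sharp High-Dimensional Self-Normalized Central Limit Theorems," arXiv:2611.31060, 2026.
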